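\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\finproof}{\hfill$\square$\medskip}

\begin{document}

\title{Contraction of low-rank Kalman filters\\ by simultaneous diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the contraction and convergence properties of the low-rank Kalman filter of Bonnabel and Sepulchre. The Riccati part rests on one inequality for the distance between a solution and an arbitrary curve, obtained by diagonalizing both at one instant. With positive process noise, it gives strict contraction on compact sets of covariances with a common span. If moreover the coefficients are constant, the drift is symmetric with a gap after its $r$-th eigenvalue, and the dominant modes are observable, it gives exponential convergence of the rank-$r$ covariance from almost every initial condition. The original statement on subspace stability for a nonsymmetric drift needs an invariance hypothesis, which we show to be necessary and sufficient.
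\end{abstract}

\section{Introduction}

The gain of the Kalman--Bucy filter \cite{kalman} is computed from a covariance matrix that obeys a Riccati differential equation. Whether the filter forgets its initialization therefore depends on how two solutions of this equation approach each other.

Contraction theory \cite{slotine} treats such questions by choosing a suitable metric. For covariances, a good choice is the invariant Riemannian metric of the positive definite cone. Bougerol \cite{bougerol} established contraction for this metric in discrete time, and Jouffroy and Slotine \cite{jouffroy} considered continuous time. Lee and Lim \cite{leelim} extended Bougerol's result to other invariant metrics. Rates for Thompson's metric are found in \cite{lawsonlim,gaubert}.

In high dimension the full covariance is too large to store, and filters such as \cite{pham} replace it with a matrix of small rank. Bonnabel and Sepulchre \cite{BS} proposed a filter of this kind in which the span of the covariance follows Oja's flow and drives a small Riccati equation. Their main result has three parts: the flow contracts when the span is fixed, the dominant subspace is exponentially stable under a gap condition, and the two equations converge together from almost every initial condition when the coefficients are constant, the drift is symmetric with distinct eigenvalues, and its dominant modes are observable.

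The subspace equation is now well understood. Its convergence under a gap condition was proved in \cite{helmke} for a symmetric drift and in \cite{kuo,TO25} for a general one. The shortest treatment we know uses graph coordinates \cite[proof of Theorem 12]{TO25}, \cite[Section II-A and Remark 1]{ohki}. We reproduce it and claim no novelty for it.

Our simplification concerns the Riccati equation and its coupling to the subspace. In \cite{BS} this takes several separate arguments. The equation is linearized and the metric is differentiated along it. A general theorem on transported geodesics turns the result into a statement about distances. A steady state is taken from the theory of the algebraic Riccati equation. Finally, the passage from a frozen subspace to a moving one is sketched, with a trace estimate to exclude explosion. The later analysis of a variant of the filter in \cite[Section IV]{TO24} quotes the classical Riccati convergence theorem, and avoids the last step by starting the subspace at its equilibrium.

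Here we differentiate the distance itself, in coordinates where both matrices are diagonal. The drift cancels and a scalar inequality remains. The second matrix need not solve the equation, and three choices for it do the work:
\begin{itemize}
\item the identity matrix gives existence and positivity for all time;
\item a second solution gives contraction and, with a one-line trace bound, the steady state;
\item the limiting steady state gives convergence of the coupled system, with a rate.
\end{itemize}
No linearized Riccati equation is computed, no geodesic is transported, and no theorem on Riccati equations, Oja's flow or cascades is invoked. Two general ideas are borrowed. Reading a matrix Riccati equation along eigenvectors is customary in comparison geometry \cite{bishop}, and estimating an approximate solution by its defect is the usual robustness argument for contracting systems \cite{slotine}.

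Section 2 proves the inequality and its full-rank consequences. Sections 3 and 4 recall the low-rank filter and its metric. Section 5 states and proves the main theorem, and explains the one correction that the statements of \cite{BS} require there.

\subsection{Notation}
\begin{itemize}
\item $A'$ is the transpose of $A$, $\norm{A}$ its operator norm, and $\norm{A}_F$ its Frobenius norm. A dot denotes a time derivative.
\item $P_+(n)$ is the cone of symmetric positive definite $n\times n$ matrices. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.
\item For $1\le r<n$, $S^+(r,n)$ consists of the positive semidefinite $n\times n$ matrices of rank $r$, and $\mathrm{St}(r,n)=\{U\in\RR^{n\times r}:U'U=I\}$.
\end{itemize}

\section{Contraction of the full-rank filter}

For the system $\dot x=Ax+Gw$, $y=Cx+H\eta$, with independent standard white noises $w$ and $\eta$, the covariance of the filter solves
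\begin{equation}\label{riccati}
\dot P=\Phi_t(P):=AP+PA'+Q-PSP,
\end{equation}
where $Q=GG'\succeq0$ and $S=C'(HH')^{-1}C\succeq0$. Throughout, the coefficients are continuous in $t\ge0$ and $HH'$ is invertible.

\subsection{The metric of the cone}

The natural metric of $P_+(n)$ and its distance \cite{faraut} are
$$
\norm{D}_P=\norm{P^{-1/2}DP^{-1/2}}_F,\qquad
d(P,X)^2=\sum_{i=1}^n\log^2\lambda_i,
$$
where the $\lambda_i$ are the eigenvalues of $PX^{-1}$. The formula shows that
\begin{equation}\label{sandwich}
e^{-d(P,X)}X\preceq P\preceq e^{d(P,X)}X .
\end{equation}
Hence closed balls are compact subsets of the cone, and $d$ is complete.

A constant change of coordinates $P\mapsto TPT'$ preserves the metric and the order $\preceq$. It also preserves the form of \eqref{riccati}, whose coefficients become $TAT^{-1}$, $TQT'$ and $(T^{-1})'ST^{-1}$.

\subsection{A distance inequality}

\begin{lem}\label{key}
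On an interval starting at $0$, let $P(t)\in P_+(n)$ solve \eqref{riccati}. Let $X(t)\in P_+(n)$ be any $C^1$ curve, with defect $E=\dot X-\Phi_t(X)$. Let $a\ge0$ satisfy $aP\preceq Q$ and $aX\preceq Q$ on this interval; the value $a=0$ is always allowed. Then $h(t)=d(P(t),X(t))$ satisfies
\begin{equation}\label{main:ineq}
h(t)\le e^{-at}h(0)+\int_0^t e^{-a(t-s)}\norm{E(s)}_{X(s)}\,ds .
\end{equation}
\end{lem}

\paragraph{Proof}
Fix an instant, and choose constant coordinates such that, at this instant, $X=I$ and $P=\diag(\lambda_1,\dots,\lambda_n)$. The ratio $M=PX^{-1}$ then has derivative $\dot P-P\dot X$, with diagonal entries
\begin{align*}
\dot M_{ii}&=(2\lambda_iA_{ii}+Q_{ii}-\lambda_i^2S_{ii})-\lambda_i(2A_{ii}+Q_{ii}-S_{ii}+E_{ii})\\
&=-(\lambda_i-1)(Q_{ii}+\lambda_iS_{ii})-\lambda_iE_{ii}.
\end{align*}
Since $h^2=\Tr\log^2M$ has derivative\footnote{Expand $\log^2$ in powers of $M-cI$, where $c=\max_i\lambda_i$. The radius of convergence is $c$, and $\norm{M-cI}<c$ near the chosen instant. Differentiate term by term and use cyclicity of the trace. Repeated eigenvalues thus cause no difficulty.} $2\Tr(M^{-1}(\log M)\dot M)$, we get
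\begin{equation}\label{identity}
\frac12\dotex h^2=-\sum_i(\lambda_i-1)(\log\lambda_i)\Big(\frac{Q_{ii}}{\lambda_i}+S_{ii}\Big)-\sum_iE_{ii}\log\lambda_i .
\end{equation}
We have $S_{ii}\ge0$, and the hypothesis gives $Q_{ii}/\lambda_i\ge a\max(1,1/\lambda_i)$. For $\lambda>0$, the numbers $\lambda-1$ and $\log\lambda$ have the same sign, and
$$
|\lambda-1|\max(1,1/\lambda)\ge|\log\lambda|
$$
by the mean value theorem. So the first sum in \eqref{identity} is at least $ah^2$. By Cauchy--Schwarz, the second has modulus at most $h\norm{E}_X$. Thus $\dot h\le-ah+\norm{E}_X$ wherever $h>0$. Integrate from the last zero of $h$ in $[0,t]$, or from $0$ if there is none.
\finproof

As in \cite{slotine,BS}, a flow \emph{contracts at rate $a$} at a point if the infinitesimal variations $\delta$ that it carries satisfy $\dotex\norm{\delta}^2\le-2a\norm{\delta}^2$ there, in the Riemannian norm. The contraction is strict if $a>0$. The next two statements contain Lemma 1 and Proposition 1 of \cite{BS} (where the distance estimate is misprinted as an equality).

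\begin{prop}\label{contraction}
Solutions of \eqref{riccati} that start in $P_+(n)$ exist and stay there for all $t\ge0$. If $Q\succeq qI$ with $q>0$, two such solutions satisfy
\begin{equation}\label{finite}
d(P_1(t),P_2(t))\le e^{-qt/m}\,d(P_1(0),P_2(0))
\end{equation}
whenever both have norm at most $m$ on $[0,t]$, and the flow contracts at rate $q/\norm{P}$ at each point $P$.
\end{prop}

\paragraph{Proof}
With $X=I$ and $a=0$, Lemma \ref{key} confines a solution to a compact ball on every bounded time interval. This proves the first claim. With $X=P_2$ and $a=q/m$ it gives \eqref{finite}.

Now start two solutions at time $t_0$ from $P$ and $P+\varepsilon D$. Any $m>\norm{P}$ is admissible for small $\varepsilon$ and $t-t_0$. Dividing \eqref{finite} by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\norm{\delta P(t)}_{P(t)}\le e^{-q(t-t_0)/m}\norm{D}_P$, with equality at $t_0$. Differentiate at $t_0$ and let $m\downarrow\norm{P}$.
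\finproof

The existence of a steady state is classical. We include a proof along the route suggested in the conclusion of \cite{BS}, which is to find a bounded invariant set. The matrix $N$ below comes from Bass's stabilization method \cite{armstrong}.

\begin{prop}\label{steady}
Let the coefficients be constant, with $Q\succeq qI$, $q>0$, and $(A,C)$ observable. Then $\Phi$ has exactly one zero $P_*$ in $P_+(n)$. Each closed ball $\mathcal B$ centered at $P_*$ is forward invariant, and \eqref{finite} holds in $\mathcal B$ for all $t\ge0$, with $m=\max_{P\in\mathcal B}\norm{P}$. In particular, every solution in $P_+(n)$ converges exponentially to $P_*$.
\end{prop}

\paragraph{Proof}
Take $\beta>\norm{A}$ and $N=\int_0^\infty e^{-2\beta t}e^{-tA'}Se^{-tA}\,dt$. This matrix is positive definite by observability, and integrating the derivative of the integrand gives $A'N+NA+2\beta N=S$. In the coordinates given by $T=N^{1/2}$, this reads $A+A'=S-2\beta I$. Since $P-P^2\preceq I/4$,
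$$
\dotex\Tr P+2\beta\Tr P=\Tr Q+\Tr\big(S(P-P^2)\big)\le\Tr Q+\tfrac14\Tr S .
$$
So $\{P\in P_+(n):\Tr P\le k\}$ is forward invariant for large $k$. This set is closed for $d$, hence complete, and $\norm{P}\le k$ on it. As $Q$ is still positive definite, \eqref{finite} and Banach's theorem give the time-one map a unique fixed point $P_*$ in this set. The time-$t$ maps commute with the time-one map, so they also fix $P_*$. Hence $\Phi(P_*)=0$.

Return to the original coordinates. Lemma \ref{key} with $X=P_*$ and $a=0$ shows that the balls are invariant. Then \eqref{finite} gives the remaining claims, including uniqueness.
\finproof

\section{The low-rank filter}

Write $P=URU'\in S^+(r,n)$ with $U\in\mathrm{St}(r,n)$ and $R\in P_+(r)$, and fix a noise level $\mu>0$. The filter of \cite{BS} propagates the factors by
\begin{align}
\dot U&=(I-UU')AU,\label{oja}\\
\dot R&=\Phi_U(R):=A_UR+RA_U'+\mu^2I-RS_UR,\label{reduced}
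\end{align}
where $A_U=U'AU$, $C_U=CU$ and $S_U=C_U'(HH')^{-1}C_U$. The product $P$ then solves \eqref{riccati} with $\mu^2UU'$ in place of $Q$.

Equation \eqref{oja} is Oja's flow. It is tangent to the compact manifold $\mathrm{St}(r,n)$, so its solutions exist for all time. Once $U(t)$ is given, \eqref{reduced} is an instance of \eqref{riccati} in dimension $r$, with $q=\mu^2$.

\section{The metric on fixed-rank matrices}

For a constant orthogonal matrix $O$, the substitution $(U,R)\mapsto(UO,O'RO)$ leaves $P$ unchanged and maps solutions of \eqref{oja}--\eqref{reduced} to solutions. A tangent vector to $S^+(r,n)$ is represented by a variation $(\Delta,D)$ of $(U,R)$ with $U'\Delta=0$ and $D=D'$. The metric of \cite{BS09} gives it the squared length
\begin{equation}\label{metric}
\norm{\Delta}_F^2+\norm{D}_R^2 .
\end{equation}
The first term is the Grassmann metric, in which $\spn U(t)$ moves at speed $\norm{(I-UU')\dot U}_F$. On matrices with a given span, only the second term remains, and the corresponding distance is $d$.

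\section{Contraction of the low-rank filter}

The three parts of the theorem correspond to Lemma 3, Lemma 2 and Section 5.2 of \cite{BS}, in this order.

\begin{thm}\label{main}
Consider \eqref{oja}--\eqref{reduced} with $\mu>0$.
\begin{enumerate}
\item[(i)] Let $U(t)$ be any continuous curve in $\mathrm{St}(r,n)$, for instance a constant or a solution of \eqref{oja}. Solutions of \eqref{reduced} that start in $P_+(r)$ stay there for all $t\ge0$, and
$$
d(R_1(t),R_2(t))\le e^{-\mu^2t/m}\,d(R_1(0),R_2(0))
$$
whenever both have norm at most $m$ on $[0,t]$. Variations that fix the span contract at rate $\mu^2/\norm{R}$ in the metric \eqref{metric}, hence at a uniform positive rate on compact sets.

\item[(ii)] Let $A$ be constant, and suppose that the eigenvalues $\alpha_1\ge\dots\ge\alpha_n$ of $(A+A')/2$ have a gap $\gamma=\alpha_r-\alpha_{r+1}>0$. Let $V\in\mathrm{St}(r,n)$ span the eigenspace of the first $r$ of them. Then $\spn V$ is an equilibrium of the subspace flow if and only if it is $A$-invariant, which is automatic when $A=A'$.

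In that case it is exponentially stable in the Grassmann metric. The subspace flow contracts at rate $\gamma$ at $\spn V$, and at any prescribed smaller rate on a forward invariant neighborhood. If $\det V'U(0)\ne0$, which holds for almost every $U(0)$, then $U(t)=U_\infty+O(e^{-\gamma t})$ with $\spn U_\infty=\spn V$.

\item[(iii)] In the setting of (ii), let $\spn V$ be $A$-invariant, $C$ and $H$ constant, and $(A_V,C_V)$ observable. If $\det V'U(0)\ne0$ and $R(0)\in P_+(r)$, then $R(t)$ converges to the unique zero $R_\infty\in P_+(r)$ of $\Phi_{U_\infty}$, and
$$
d(R(t),R_\infty)=O(e^{-\rho t})\qquad\text{for every }\ 0<\rho<\min\{\gamma,\ \mu^2/\norm{R_\infty}\}.
$$
The limit $U_\infty R_\infty U_\infty'$ is the same for all these initial conditions.
\end{enumerate}
\end{thm}

\subsection{Fixed-span contraction and the subspace flow}

\paragraph{Proof of (i)}
Apply Proposition \ref{contraction} to \eqref{reduced}.
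\finproof

\paragraph{Proof of (ii)}
The speed $\norm{(I-VV')AV}_F$ vanishes exactly when $\spn V$ is $A$-invariant. Assume this, and complete $V$ to an orthogonal matrix $[V\ W]$. Both $W'AV$ and $W'(A+A')V$ vanish, so $A$ is block diagonal in this basis: $AV=VA_1$ and $AW=WA_2$.

Write $U=VU_1+WU_2$. Equation \eqref{oja} becomes $\dot U_j=A_jU_j-U_jA_U$. Hence $U_j(t)=e^{tA_j}U_j(0)Z(t)$, where $Z$ is the invertible solution of $\dot Z=-ZA_U$, $Z(0)=I$. If $U_1=V'U$ is invertible at time $0$, it therefore stays so, and $Z$ cancels from the ratio $K=U_2U_1^{-1}$:
\begin{equation}\label{graph}
K(t)=e^{tA_2}K(0)e^{-tA_1}.
\end{equation}
The symmetric parts of $A_1$ and $A_2$ are $\succeq\alpha_rI$ and $\preceq\alpha_{r+1}I$ respectively, so
\begin{equation}\label{decay}
\frac12\dotex\norm{K}_F^2=\Tr(K'A_2K)-\Tr(KA_1K')\le-\gamma\norm{K}_F^2 .
\end{equation}

The map $K\mapsto\spn(V+WK)$ is the standard chart of the Grassmann manifold at $\spn V$. Its image has full measure, since $\det V'Y\ne0$ almost surely for a standard Gaussian $n\times r$ matrix $Y$. For any curve in this chart, differentiating $U=(V+WK)U_1$ gives
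\begin{equation}\label{speed}
(I-UU')\dot U=(I-UU')W\dot KU_1 .
\end{equation}
At $K=0$ the Grassmann metric is thus the Frobenius metric, and nearby the distance to $\spn V$ is comparable to $\norm{K}_F$. So \eqref{decay} proves exponential stability. The flow \eqref{graph} is linear, so variations $\delta K$ also obey \eqref{decay}. This is contraction at rate $\gamma$ at the equilibrium. By continuity, any smaller rate holds on a small ball $\norm{K}_F<\varepsilon$, which is forward invariant by \eqref{decay}.

Finally, along \eqref{oja} the left side of \eqref{speed} is $\dot U$, and the right side is $O(e^{-\gamma t})$. Integration gives $U(t)=U_\infty+O(e^{-\gamma t})$, and $\spn U_\infty=\spn V$ because $K\to0$.
\finproof

\subsection{Convergence and eventual contraction}

\paragraph{Proof of (iii)}
We have $U_\infty=VO$ with $O$ orthogonal. By Proposition \ref{steady}, $\Phi_V$ has a unique zero $R_*\in P_+(r)$. So $\Phi_{U_\infty}$ has the unique zero $R_\infty=O'R_*O$, and $U_\infty R_\infty U_\infty'=VR_*V'$.

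Apply Lemma \ref{key} to \eqref{reduced} and the constant curve $X=R_\infty$. By (ii), its defect is
$$
E(t)=\Phi_{U_\infty}(R_\infty)-\Phi_{U(t)}(R_\infty)=O(e^{-\gamma t}).
$$
With $a=0$, inequality \eqref{main:ineq} shows that $d(R(t),R_\infty)$ is bounded. By \eqref{sandwich}, the norms of $R(t)$ and $R_\infty$ then have a common bound $m$. With $a=\mu^2/m$, the same inequality shows that $d(R(t),R_\infty)\to0$. In particular $\rho R(t)\preceq\mu^2I$ for large $t$. Starting \eqref{main:ineq} at such a time, with $a=\rho$, gives the stated rate.
\finproof

Each trajectory in (iii) therefore ends up in a region where the subspace flow and the fixed-span flow both contract at uniform positive rates. This is the eventual contraction of \cite{BS}. The case considered there, a symmetric $A$ with distinct eigenvalues, satisfies the gap and invariance hypotheses for every $r$.

\begin{rem}
The claim on the mean error in \cite[Remark 1]{BS} also follows. In the setting of (iii), suppose that $CU_\infty U_\infty'=C$. The mean error obeys $\dot e=(A-PS)e$. As $A$ is block diagonal, $z=U_\infty'e$ obeys $\dot z=(A_{U_\infty}-U_\infty'PSU_\infty)z$. The matrix of this equation tends to $F=A_{U_\infty}-R_\infty S_{U_\infty}$, and
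$$
FR_\infty+R_\infty F'=-\mu^2I-R_\infty S_{U_\infty}R_\infty
$$
is negative definite. Hence $z'R_\infty^{-1}z$ decays exponentially for large $t$.
\end{rem}

\subsection{A counter-example for nonsymmetric $A$}

Lemma 2 of \cite{BS} is stated without the invariance hypothesis of (ii), although its proof starts from the assertion that $V$ is an equilibrium. The hypothesis cannot be dropped. The matrix
$$
A=\begin{pmatrix}1&-2\\2&-1\end{pmatrix}
$$
has symmetric part $\diag(1,-1)$, so $\gamma=2$ for $r=1$. Its eigenvalues are $\pm i\sqrt3$, so no line is invariant and \eqref{oja} has no equilibrium. Part (ii) thus covers every case in which the original statement is true.

For a general constant $A$, the relevant subspace is the dominant invariant subspace of $A$ itself \cite{TO24,kuo,TO25}, and the convergence proof carries over. Suppose that the real parts of the eigenvalues of $A$, in decreasing order, have a gap after the $r$-th. Let $V$ and $W$ be orthonormal bases of the two corresponding invariant subspaces, and write $U=VU_1+WU_2$ with $U_1(0)$ invertible. Formulas \eqref{graph} and \eqref{speed} still hold. They give $U(t)=U_\infty+O(e^{-\gamma t})$ for every positive $\gamma$ below this gap. If $C$ and $H$ are constant and $(A_V,C_V)$ is observable, the proof of (iii) then applies unchanged.

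\section{Conclusion}

Existence, contraction and convergence for the Riccati part of the low-rank filter have all been derived from the identity \eqref{identity}. We end with two remarks on the scope of the argument.
\begin{itemize}
\item The scalar form of the noise is inessential. The variant studied in \cite{TO24} replaces $\mu^2I$ with $U'GG'U$. If $GG'\succeq\mu^2I$, with $G$ constant in (iii), Theorem \ref{main} holds for it with the same proof. For singular noise, Lemma \ref{key} as stated gives only non-expansion.
\item As in \cite{BS}, contraction is proved separately for the subspace and for variations that fix it. We do not assert contraction in the metric \eqref{metric} for arbitrary variations of both factors. Convergence does not require it, because the motion of the subspace enters \eqref{main:ineq} only as an integrable defect.
\end{itemize}

\end{document}
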